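# A Fast Deterministic Algorithm for Sparsifying Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arora, Hazan and Kale showed that one pass of random rounding approximates an $n\times n$ matrix $A$ to spectral error $O(\epsilon)$ using $O(\sqrt nS/\epsilon)$ mostly quantized entries, where $S=\sum_{ij}|A_{ij}|$. We achieve this in one pass with no randomness. When $\epsilon$ is a fixed fraction of the largest absolute row or column sum, the factor $\sqrt n$ drops to $\mathrm{polylog}(n)$, and the running time is $O(N+n^{1+\gamma})$ for $N$ non-zero input entries and any fixed $\gamma>0$. For smaller $\epsilon$, the time grows polynomially in the inverse of that fraction.

The analysis iterates van der Corput's inequality. This reduces control of the spectral norm to control of scalar counters, and each entry touches only a few of them.

## 1 Introduction

The cost of an iterative eigenvalue method is governed by the number of non-zero entries of its input. It therefore pays to replace a matrix by a sparser one that is close in spectral norm, provided that the replacement costs little more than reading the data.

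Achlioptas and McSherry [AM07] did this by sampling entries. Arora, Hazan and Kale [AHK06] gave a one-pass, $O(N)$-time rounding scheme which, with high probability, keeps $O(\sqrt nS/\epsilon)$ entries and has error $O(\epsilon)$. Better sampling distributions followed [DZ11, AKL13], leading to the nearly optimal bounds of Braverman, Krauthgamer, Krishnan and Sapir [BKKS21]. All of these algorithms are randomized and can fail.

Deterministic algorithms have been much slower. Zouzias [Zou12] gave the first ones. The recent Kadison–Singer algorithms [EJ26, JSS26] provide rounding with no logarithmic loss, in large polynomial time. Bhattacharjee *et al.* [BDM+23] showed that a fixed pattern sparsifies all positive semidefinite matrices with bounded entries, but for other matrices their error depends on the nuclear norm. The fastest general tool we know is the graph sparsifier of Li and Vaughn [LV26], which can be applied to the bipartite graphs of positive and negative entries. It is offline, and at constant accuracy it takes $N^{1+o(1)}+\tilde O(n^2)$ time.

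This note gives what is, to our knowledge, the first deterministic algorithm with the single pass, quantized output and linear running time of [AHK06]. Its sparsity bound is never worse than theirs. The running time is linear for constant relative accuracy, in a sense made precise in Section 3.

Several ingredients are classical: van der Corput's inequality [vdC31], Spencer's online balancing [Spe77], bit-by-bit rounding [LSV86], spectral signings [BL06], and Bonami's two-point inequality [Bon70]. Forcing collisions one digit at a time is the device of Blum, Kalai and Wasserman [BKW03]. Sparse families of short walks or cycles were used for related purposes in [KRT03, RV05, CGP+18]. Our contribution is a certificate for the spectral norm that has nearly linear size and can be satisfied greedily.

## 2 Preliminaries

Let $A\in\mathbb R^{n\times n}$, with $n\ge4$, have $N$ non-zero entries, presented in any order. Let $|A|$ be the matrix of absolute values and $S$ the sum of its entries. We assume $S\ge\epsilon$, as otherwise the zero matrix has error at most $\epsilon$. We are given a bound $R\ge2\epsilon$ on the row and column sums of $|A|$, and we put
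$$\kappa=R/\epsilon .$$
If no such bound is known, an extra pass finds one. We often use Schur's test: a matrix with absolute row sums at most $R_1$ and absolute column sums at most $R_2$ has spectral norm at most $\sqrt{R_1R_2}$.

Fix $\gamma\in(0,1)$ and $L=\lceil25/\gamma\rceil$. Implied constants depend only on $\gamma$, and $\log$ is to base 2. Arithmetic operations and integer parts have unit cost, and arrays are initialized lazily. A *signing* of a bipartite graph $G\subseteq[n]\times[n]$ is a matrix with entries $\pm1$ on $G$ and $0$ elsewhere.

A *term* is a triple $(i,j,v)$ with row $i$, column $j$ and value $v\in[-1,1]$. A *list* $X$ is a sequence of terms. Its matrix is $M(X)=\sum v\,e_ie_j^\top$, and $r_i(X)$ and $c_j(X)$ count its terms in row $i$ and column $j$.

Given a modulus $p$, a *bucket* is the subsequence of terms with a given row and a given column residue modulo $p$. For $h\ge1$, the *differenced list* $\partial_{p,h}X$ contains a term $(j,j',vv')$ for each term $(i,j,v)$ of $X$ that has a term $(i,j',v')$ exactly $h$ places before it in its bucket. Each term is the later member of at most one such pair and the earlier member of at most one. Hence
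$$r_j(\partial_{p,h}X)\le c_j(X),\qquad c_j(\partial_{p,h}X)\le c_j(X).\tag{1}$$

## 3 Algorithm and Comparison of Results

The basic component is a *balancer* of accuracy $\eta$, where $1/\eta\ge2$ is an integer. It receives at most $n^2$ requests $(i,j,a)$ with $a\in[0,1]$. It answers each with a bit $z$ and appends $(i,j,z-a)$ to a list called the root. Set
$$b=\lceil n^{1/L}\rceil,\qquad\eta_0=\eta,\qquad\eta_{l+1}=\eta_l^2/2,\qquad D_l=1/\eta_{l+1}.$$
The balancer maintains a tree of lists. A list $X$ at depth $l<L$ has the children $\partial_{b^{l+1},h}X$ for $1\le h<D_l$.

There is a *counter* for each row of each leaf, for each row and column of the root, and for the root as a whole. A counter holds two weights $W^+$ and $W^-$, initially 1. When it receives a term of value $v$, they become $\lceil(1\pm\eta_Lv)W^\pm\rceil$.

A request adds at most one term to each list. The position of that term does not depend on $z$, and its value is $z-a$ times a product of earlier values. So each affected counter $c$ receives a value $g_c(z-a)$, with $g_c$ known in advance. The balancer answers $z=0$ if $\sum_cg_c(W_c^+-W_c^-)\ge0$, and $z=1$ otherwise.

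The procedure ROUND in Figure 1 uses a separate balancer for each round $s$, scale $u$ and sign. Those of round $s$ have accuracy $\delta_s=1/\lceil32\kappa s^2\rceil$. The steps $\tau$ and $\tau^*$ and the signing routine are specified in Section 4.

```
Procedure ROUND(A, ε, R)
Stage 1. for each non-zero A_ij, as it arrives:
    write |A_ij| = mτ + a, with m an integer and 0 ≤ a < τ
    if a ≤ ε/n then a ← 0
    for s = 1, 2, ... while 0 < a < τ:
        u ← the least of τ, τ/2, τ/4, ... that is ≥ min(2a, τ)
        z ← answer of balancer (s, u, sgn A_ij) to (i, j, a/u)
        a ← zu
    Ã_ij ← sgn(A_ij)(mτ + a)
Stage 2. for u = τ, 2τ, 4τ, ... while 2u ≤ τ*, and for σ = +1, -1:
    G ← positions where σÃ_ij is a positive odd multiple of u
    E ← a signing of G, negated if its entries have positive sum
    Ã ← Ã + σuE
return Ã
```
*Figure 1: Procedure ROUND*

**Theorem 1** *For every $\gamma\in(0,1)$ there is a constant $C$ such that the following holds for all $A$ and $\epsilon$. The deterministic procedure ROUND reads $A$ once, uses $O((N+n^{1+\gamma})\kappa^C)$ time and $O(n^{1+\gamma}\kappa^C)$ space, and returns a matrix $\tilde A$ such that:*

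1. *$\tilde A$ has $O\big(\min\{\sqrt n,(\kappa\log n)^C\}\cdot S/\epsilon\big)$ non-zero entries,*
2. *$\|A-\tilde A\|_2\le3\epsilon$, and*
3. *each $\tilde A_{ij}$ is $A_{ij}$ rounded up or down to a multiple of one common step.*

The algorithm of [AHK06] settles each entry as soon as it arrives. Stage 1 also has this property.

**Theorem 2** *Stage 1 alone fixes each output entry irrevocably on arrival and takes $O((N+n)\kappa^C)$ time. Its output has $O(n^\gamma\kappa^CS/\epsilon)$ non-zero entries and error at most $2\epsilon$.*

With more passes, $R$ can be replaced by $\||A|\|_2$, which is at most $\min\{R,\|A\|_F\}$.

**Corollary 1** *For every $A$ and $\delta\in(0,1)$, a matrix $\tilde A$ with $n(\delta^{-1}\log n)^{O(1)}$ non-zero entries and $\|A-\tilde A\|_2\le\delta\||A|\|_2$ can be found deterministically in $(N+n^{1+\gamma})(\delta^{-1}\log n)^{O(1)}$ time.*

We now compare these bounds with earlier ones, at the two error scales considered in [AHK06]. Fix a constant $\delta$.

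At $\epsilon=\delta\|A\|_2$, the parameter $\kappa$ is constant for doubly stochastic matrices, for symmetric diagonally dominant matrices, and for matrices of bounded numerical sparsity in the sense of [BKKS21]. Corollary 1 also covers all non-negative matrices. Essentially the same parameter appears in [Zou12].

At $\epsilon=\delta\|A\|_F$, the parameter $\kappa$ is constant for all $\pm1$ matrices, and Corollary 1 covers every matrix.

As an example, let $A=I+W$, where $W$ is symmetric with $d\ge n^\gamma$ off-diagonal entries $\pm1/d$ in each row. Let $\epsilon$ be a small constant.

| Algorithm | Deterministic | Passes | Time | Non-zero entries |
|---|---|---|---|---|
| [AHK06] | no | 1 | $O(N)$ | $O(n^{1.5})$ |
| [BKKS21] | no | 2 | $O(N)$ | $O(n\log n)$ |
| [Zou12] | yes | offline | $\tilde O(n^4)$ | $O(n)$ |
| via [LV26] | yes | offline | $N^{1+o(1)}+\tilde O(n^2)$ | $n\log^{O(1)}n$ |
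| This paper | yes | 1 | $O(N)$ | $n\log^{O(1)}n$ |

The improvement has two limits. The constant $C$ is large, so random sampling and the slower deterministic methods can keep fewer entries. Also, when $\kappa$ is a power of $n$, our running time is polynomial rather than linear, whereas that of [AHK06] does not depend on $\kappa$.

## 4 Analysis

We begin with a matrix form of van der Corput's inequality.

**Lemma 1** *Suppose each row of $X$ has at most $k$ non-empty buckets modulo $p$. Then for every integer $D\ge2$ and all vectors $x,y$,*
$$(x^\top M(X)y)^2\le\Big(\sum_i(r_i(X)+kD)x_i^2\Big)\Big(\frac1D\sum_jc_j(X)y_j^2+\max_{1\le h<D}|y^\top M(\partial_{p,h}X)y|\Big).$$

PROOF: For a bucket with terms $(i,j_s,v_s)$, $1\le s\le m$, put $u_s=v_sy_{j_s}$, and put $u_s=0$ for other $s$. Its *windows* are the sums $w_s=u_s+\dots+u_{s-D+1}$ for $1\le s\le m+D-1$. Each term lies in $D$ windows. So $x^\top M(X)y$ is the sum of $x_iw_s/D$ over all windows of all buckets.

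Row $i$ has at most $r_i(X)+kD$ windows. By Cauchy–Schwarz, it suffices to bound $D^{-2}\sum w_s^2$ by the second factor. In each bucket,
$$\sum_sw_s^2=D\sum_su_s^2+2\sum_{h=1}^{D-1}(D-h)\sum_su_su_{s-h}.$$
Summed over buckets, $\sum u_s^2$ is at most $\sum_jc_j(X)y_j^2$, and $\sum u_su_{s-h}$ equals $y^\top M(\partial_{p,h}X)y$. Finally, $2\sum_h(D-h)\le D^2$. □

For a balancer of accuracy $\eta$, put $Q=(2/\eta)^{2^{L+1}}$ and let $\Lambda\ge Q(b+\ln(8Qn^2))$. Write
$$\|x\|_{r(X)}^2=\sum_i(r_i(X)+\Lambda)x_i^2,\qquad\|y\|_{c(X)}^2=\sum_j(c_j(X)+\Lambda)y_j^2.$$

**Lemma 2** *A balancer uses $O(Q)$ time per request and $O(nbQ^2)$ space. Its root $X$ always satisfies the following.*

*(a) If a row, a column, or the whole of $X$ has $m$ terms, then their values sum to at most $\eta(m+\Lambda)$ in absolute value.*

*(b) $|x^\top M(X)y|\le\eta\|x\|_{r(X)}\|y\|_{c(X)}$ for all $x,y$.*

PROOF: We have $\eta_l=2(\eta/2)^{2^l}$. So the tree has at most $\prod_{l<L}D_l\le Q$ lists, and $\eta_L^{-2}\le Q$. At depth $l$, the row and column of every term agree modulo $b^l$. Hence each row has at most $b$ non-empty buckets, and the matrices of the leaves are diagonal. Only the last $D_l$ terms of each bucket need be stored. This gives the time and space bounds.

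Before ceilings are taken, a request changes the total weight by
$$\eta_L(z-a)\sum_cg_c(W_c^+-W_c^-)\le0.$$
The ceilings add at most $2(Q+3)$, and the initial total is at most $2(Q+3)n$. So no weight ever exceeds $8Qn^2$.

Suppose a counter has received $m$ values with sum $V$. Since $\ln(1+w)\ge w-w^2$ for $|w|\le1/2$, we get $\eta_L|V|-\eta_L^2m\le\ln(8Qn^2)$. Thus
$$|V|\le\eta_L(m+\Lambda),\tag{2}$$
which proves (a).

For (b), we show by downward induction that every list $Y$ at depth $l$ satisfies
$$|x^\top M(Y)y|\le\eta_l\|x\|_{r(Y)}\|y\|_{c(Y)}.$$
At a leaf, $M(Y)$ is diagonal, and this follows from (2) and Cauchy–Schwarz. For $l<L$, the induction hypothesis and (1) give $|y^\top M(Y')y|\le\eta_{l+1}\|y\|_{c(Y)}^2$ for each child $Y'$. As $bD_l\le\Lambda$, Lemma 1 gives
$$(x^\top M(Y)y)^2\le(1/D_l+\eta_{l+1})\|x\|_{r(Y)}^2\|y\|_{c(Y)}^2,$$
and $1/D_l+\eta_{l+1}=\eta_l^2$. □

Let $J=\lceil\log n\rceil$. From now on, $\Lambda$ is the least integer allowed above for accuracy $\delta_J$, and
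$$\tau=\epsilon/(4\Lambda).$$
Note that $\Lambda\le n^{1/L}(\kappa\log n)^{O(1)}\le n^{\gamma/8}\kappa^{O(1)}$. The scales used in Stage 1 lie in $(\epsilon/n,\tau]$, so there are at most $J$ of them. The scale of an entry increases in each round, so there are at most $J$ rounds. Thus this $\Lambda$ serves for all the balancers.

**Lemma 3** *After Stage 1, $|\tilde A|$ has row and column sums at most $3R$ and total sum at most $3S$. Moreover, $\|A-\tilde A\|_2\le2\epsilon$. The stage uses $(N+n)\kappa^{O(1)}$ time and $n^{1+\gamma}\kappa^{O(1)}$ space.*

PROOF: Let $A^{(0)}$ be the matrix obtained by dropping the remainders $a\le\epsilon/n$. By Schur's test, $\|A-A^{(0)}\|_2\le\epsilon$. Let $A^{(s)}$ hold the values $\mathrm{sgn}(A_{ij})(m\tau+a)$ after round $s$, with finished entries left unchanged. Let $B$ range over the balancers of round $s$, with scale $u_B$, sign $\sigma_B$ and root $X_B$. Then
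$$A^{(s)}-A^{(s-1)}=\sum_B\sigma_Bu_BM(X_B),\qquad|A^{(s)}|-|A^{(s-1)}|=\sum_Bu_BM(X_B).$$

*Sums.* Fix a row, a column, or the whole matrix. Let $w_s$ be the sum of $|A^{(s)}|$ over it, and let $m_B$ count its requests to $B$. Every request has $u\le4a$, and $\sum_Bu_B\le4\tau$. Therefore
$$\sum_Bu_B(m_B+\Lambda)\le4w_{s-1}+\epsilon.\tag{3}$$
Lemma 2(a) now gives $w_s+\epsilon\le(1+4\delta_s)(w_{s-1}+\epsilon)$. Since $\sum_s\delta_s\le1/(16\kappa)$, we obtain $w_s\le2w_0+\epsilon$ for all $s$. This proves the bounds on the sums.

*Error.* For unit vectors $x,y$, Lemma 2(b), Cauchy–Schwarz and (3) give
$$|x^\top(A^{(s)}-A^{(s-1)})y|\le\delta_s\Big(\sum_Bu_B\|x\|_{r(X_B)}^2\Big)^{1/2}\Big(\sum_Bu_B\|y\|_{c(X_B)}^2\Big)^{1/2}\le13R\delta_s.$$
The sum over $s$ is at most $\epsilon$.

*Cost.* Let $N_s$ count the requests in round $s$. An entry continues only if $u<\tau$ and $z=1$, and $u<\tau$ implies $a/u\le1/2$. By Lemma 2(a), a balancer with $u<\tau$ and $m$ requests answers 1 at most $m/2+\delta_s(m+\Lambda)$ times. Hence $N_{s+1}\le\frac34N_s+2J\Lambda$, and so
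$$N_s\le(3/4)^{s-1}N+8J\Lambda.$$
A request in round $s$ costs $(\kappa s)^{O(1)}$, its scale being found from $\lfloor\tau/a\rfloor\le n$ by table lookup. Summing over $s\le J$ gives the time bound. The space is that of $2J^2$ balancers and at most $3nR/\tau$ output entries. □

Every entry produced by Stage 1 is a multiple of $\tau$. So at most $3S/\tau=12\Lambda S/\epsilon$ entries are non-zero, and Theorem 2 follows.

Stage 2 must sign graphs whose degrees may be too small for a balancer to be useful. The next lemma does this, and is proved in Appendix A.

**Lemma 4** *There is a constant $\beta\in(0,1/2]$, depending only on $\gamma$, with the following property. Let $G\subseteq[n]\times[n]$ have degrees at most $d$, where $d\ge(\log n)^{1/\beta}$. In deterministic time $O(n^{1+\gamma/2}d^3)$ one can find a signing of $G$ whose spectral norm, row sums and column sums are all at most $d^{1-\beta}$ in absolute value.*

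For large $\kappa$ we use instead a routine consequence of the barrier method of Batson, Spielman and Srivastava.

**Lemma 5** *Every $G\subseteq[n]\times[n]$ has a signing of norm at most $2\sqrt n$, computable in deterministic time $n^{O(1)}$.*

PROOF: For symmetric $P\prec wI$, define
$$\Phi^w(P)=\mathrm{tr}(wI-P)^{-1},\qquad Z=((w+2)I-P)^{-1},\qquad U=Z+\frac{Z^2}{\Phi^w(P)-\Phi^{w+2}(P)}.$$
By [BSS12, Lemma 3.3], if $v^\top Uv\le1$, then $P+vv^\top\prec(w+2)I$ and $\Phi^{w+2}(P+vv^\top)\le\Phi^w(P)$.

Start with $P=0$ and $w=2n$, so that $\Phi^w(P)=1/2$. The denominator in $U$ is at least $2\,\mathrm{tr}Z^2$, so $\mathrm{tr}\,U\le1$ whenever $\Phi^w(P)\le1/2$. A random signing $v$ of the next row of $G$ therefore has $\mathbb E[v^\top Uv]\le1$. Conditional expectations find one with $v^\top Uv\le1$. Add $vv^\top$ to $P$ and 2 to $w$. After $n$ rows, the signing $E$ satisfies $E^\top E=P\prec4nI$. □

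PROOF OF THEOREM 1: Step $u$ of Stage 2 makes every entry a multiple of $2u$ and does not increase $\sum|\tilde A_{ij}|$. Successive roundings to nested grids give part 3. The final step exceeds $\tau^*/2$, so at most $6S/\tau^*$ entries are non-zero. It remains to choose $\tau^*$ so that Stage 2 adds error at most $\epsilon$. Put
$$d^*=\Big(\frac{8\kappa\log n}{2^\beta-1}\Big)^{1/\beta}.$$

Suppose first that $d^*\le\sqrt n$. Take $\tau^*=4R/d^*$, and at step $u$ use Lemma 4 with $d=4R/u\ge d^*$. This bounds the degrees as long as the row and column sums of $|\tilde A|$ are at most $4R$. Step $u$ adds at most $2u(4R/u)^{1-\beta}$ to the error and to each of these sums. The total over all steps is at most
$$8R\sum_u\Big(\frac u{4R}\Big)^\beta\le\frac{8R\,(d^*)^{-\beta}}{2^\beta-1}\le\epsilon.$$
So, by induction, the sums stay below $3R+\epsilon\le4R$. The output has $O(d^*S/\epsilon)$ non-zero entries. There are $O(\log(n\kappa))$ steps, each with $d\le4R/\tau\le n^{\gamma/8}\kappa^{O(1)}$. Their total time and space is at most $n^{1+\gamma}\kappa^{O(1)}$.

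Now suppose that $d^*>\sqrt n$. Then $n\le\kappa^{O(1)}$, so we can afford Lemma 5. Take $\tau^*=\epsilon/(4\sqrt n)$. The added error is at most $\sum_u4u\sqrt n\le\epsilon$, and $O(\sqrt nS/\epsilon)$ entries remain.

In both cases there are $O(\min\{\sqrt n,d^*\}S/\epsilon)$ non-zero entries, which proves part 1. □

PROOF OF COROLLARY 1: Let $\rho=\||A|\|_2$ and $P=\begin{pmatrix}0&|A|\\|A|^\top&0\end{pmatrix}$. With $m=\lceil\log2n\rceil$, compute
$$\lambda=\|P^m\mathbf 1\|_2^{1/m},\qquad p=\sum_{s=0}^{m-1}(P/2\lambda)^s\mathbf 1.$$
Since $P$ has a non-negative top eigenvector, $\rho\le\lambda\le\sqrt2\rho$. Hence $1\le p_i\le2\sqrt{2n}$. Also $(P/2\lambda)^m\mathbf 1\le\mathbf 1$ entrywise, so $Pp\le2\lambda p$.

Split $A$ into $O(\log n)$ parts according to $g=\lfloor\log(p_{n+j}/p_i)\rfloor$. Part $g$ has absolute row sums at most $R_1=2\lambda2^{-g}$ and absolute column sums at most $R_2=4\lambda2^g$. Suppose $R_1\ge R_2$, and otherwise transpose.

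Cut each row into pieces of absolute sum between $R_2$ and $2R_2$, except that the last piece may be lighter. There are at most $2R_1/R_2$ pieces per row and at most $2n$ in all. Regard the pieces as rows of a $2n\times2n$ matrix, and apply Theorem 1 with $R=2R_2$ and $\epsilon=\delta'R_2$. This leaves $n(\log n/\delta')^{O(1)}$ entries. Reassembling the rows multiplies the error by at most $\sqrt{2R_1/R_2}$, giving $O(\delta'\sqrt{R_1R_2})=O(\delta'\rho)$. Take $\delta'=\Theta(\delta/\log n)$ and add the parts. □

## 5 Conclusions

At constant relative accuracy, a matrix can be sparsified and quantized in a single linear-time pass without randomness. A further $O(n^{1+\gamma})$ time brings the number of entries down to $n\,\mathrm{polylog}(n)$.

Two questions remain. One is whether the factor $\kappa^C$ can be removed from the running time. The other is whether the same speed is possible with $O(n\kappa^2)$ entries, the number that the all-ones matrix requires [BDM+23].

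## A Signing Graphs of Low Degree

This appendix proves Lemma 4. We raise the degree by passing to a power of the graph, and then difference as before. The counters become polynomials in the signs, so we first show how to make many polynomials small at once. For a multilinear polynomial $f=\sum_F\hat f(F)\prod_{e\in F}\xi_e$, write $\|f\|_2^2=\sum_F\hat f(F)^2$.

**Lemma 6** *Let $f_1,\dots,f_m$ be non-zero multilinear polynomials, given as lists of monomials, and let $q\ge\log2m$ be even. One can deterministically find signs $\xi$ such that $|f_a(\xi)|\le2q^{\deg(f_a)/2}\|f_a\|_2$ for all $a$. The time is linear in the input size, up to factors polynomial in $q$, the degrees, and the logarithm of that size.*

PROOF: Define the Euclidean norm $\|f\|_*^2=\sum_Fq^{|F|}\hat f(F)^2$. Write $f=g+\xi_eh$, where $g$ and $h$ do not involve $\xi_e$. Put $x=\|g\|_*$ and $y=\|h\|_*$. Then
$$\frac{\|g+h\|_*^q+\|g-h\|_*^q}2\le\frac{(x+y)^q+(x-y)^q}2\le(x^2+qy^2)^{q/2}=\|f\|_*^q.$$
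The first inequality holds because its left side is non-decreasing in $|\langle g,h\rangle_*|\le xy$. The second follows from $\binom q{2s}\le q^s\binom{q/2}s$.

Let $f_a'$ denote $f_a$ with the signs chosen so far substituted. By the inequality, we can fix the signs one at a time without increasing $\sum_a\|f_a'\|_*^q/\|f_a\|_*^q$. This sum starts at $m$, so at the end $|f_a(\xi)|\le m^{1/q}\|f_a\|_*$, which gives the bound.

Store the monomials in search trees, indexed also by their variables. Fixing $\xi_e$ touches only the monomials that contain it and those they merge with. This gives the running time. □

PROOF OF LEMMA 4: We may assume $d\le n^2$, since otherwise any signing works. View $G$ as a graph on $[2n]$, and let $H$ be its symmetric adjacency matrix with unknown signs $\xi_e$. Its norm equals that of the signing.

Let $t$ be the least positive integer with $\Delta:=d^t\ge n^{\gamma/6}$. Then $t\le\log n$ and $\Delta\le n^{\gamma/6}d\le n^3$. Set
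$$\mu=\Delta^\beta,\quad k=\lceil\Delta^{1/4}\rceil,\quad\alpha=2^{-L-3},\quad K=11\log n,\quad D=\lceil(2K^2\mu)^{2^L}\rceil.$$
We have $k^L\ge2n$, since $k\ge\max\{2,n^{\gamma/24}\}$. For the norm bound, it suffices to achieve $\|H^t\|_2\le\Delta/\mu$.

The hypothesis on $d$ gives $\mu\ge(\log n)^t$. So $D$ and all factors of the form $(\log n)^{O(t)}$ are $\mu^{O(1)}$. *The exponents hidden in $\mu^{O(1)}$ do not depend on $\beta$.* We take $\beta$ small enough that each of the finitely many such factors below is at most $\Delta^{\alpha/10}$. Since $k\ge2^{1/(4\beta)}$, we may also assume that $k$ exceeds any given constant.

*Lists of walks.* We regard a walk in $G$ as a term. Its row is its first vertex, its column is its last vertex, and its value is the product of its signs, reduced using $\xi_e^2=1$. Differencing two walks $T,T'$ gives the reverse of $T$ followed by $T'$. A *segment* is a walk of length $t$.

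We build a tree of lists that does not depend on the signs. Each term at depth $l$ is a concatenation of $2^l$ segments, and each list at depth $l$ has three properties:

(i) For each $s\le2^l$, distinct terms have distinct $s$-th segments. In particular, each row and each column has at most $\Delta$ terms.

(ii) Each segment has more than $(1-\alpha)t$ distinct edges. Any two segments of one term share fewer than $\alpha t$ edges.

(iii) There are $l$ distinct primes in $[k,2k]$ modulo each of which the row and column of every term agree.

We need one counting estimate. For an edge set $F$ with $|F|\le2^Lt$ and for $\theta\in(0,1]$, the number of segments with at least $\theta t$ steps in $F$ is at most
$$(4|F|)^td^{\,t-\theta t}\le\mu^{O(1)}\Delta^{1-\theta}.\tag{4}$$
To see this, choose the positions of $\lceil\theta t\rceil$ such steps and an oriented edge of $F$ for each. Then fill in the other steps, working outwards from the first chosen one.

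Say that two terms *clash* if a segment of one shares at least $\alpha t$ edges with a segment of the other. By (4) and (i), a term clashes with at most $\mu^{O(1)}\Delta^{1-\alpha}$ others in its list.

By (ii), at least $(1-2\alpha)t$ edges occur exactly once in the first segment of a term. At least $(1-(2^L+1)\alpha)t\ge3t/4$ of these occur nowhere else in the term, so they belong to its monomial. By (4) and (i), at most $\mu^{O(1)}\Delta^{1/4}$ terms of a list have the same monomial.

*The construction.* The root consists of all segments with more than $(1-\alpha)t$ distinct edges. We *discard* the other segments. Each of those has at least $\alpha t$ steps that repeat an earlier edge, so at most $(2t)^t\Delta^{1-\alpha}$ of them lie in any row. Thus $H^t$ is the matrix of the root plus that of the discarded segments.

Put $c=\Delta^{1-\alpha}/k$. A list $X$ at depth $l$ is processed in three steps.

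1. Call a position $(i,j)$ *heavy* if it holds more than $c$ terms. For each heavy position, record the sum $f$ of the values of its terms, and remove those terms. If $l=L$, then all terms are diagonal by (iii), so at most $c$ remain in each row. In that case discard them and stop.

2. Divide the remaining terms into groups, each with its own prime modulus, as follows. By Chebyshev's estimate, $[k,2k]$ contains $\Omega(k/\log k)$ primes other than those in (iii). The difference of two distinct columns is divisible by fewer than $L$ of them. So, for a random such prime $p$, the expected number of terms that clash with a given term and lie in its bucket is at most
$$c+\mu^{O(1)}\Delta^{1-\alpha}\cdot O(\log k)/k\le c'/2$$
for some $c'=\mu^{O(1)}c$. Here the first summand covers terms in the same column. By Markov's inequality, for some $p$ at least half of the terms have at most $c'$ clashes in their buckets. Find $p$ by trying all the primes, make these terms a group, and repeat on the rest. There are at most $1+\log(2n\Delta)\le5\log n$ groups.

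3. Order each bucket of each group greedily. Append any unused term that clashes with none of the previous $D-1$ terms, for as long as one exists. At most $Dc'$ terms are then left in the bucket, and we discard them. For each ordered group $Y$, with prime $p$, make the lists $\partial_{p,h}Y$, $1\le h<D$, children of $X$.

The children satisfy (i) because a term is used at most once on each side of a pair. They satisfy (ii) because paired terms do not clash. They satisfy (iii) with $p$ added.

A row of a group has at most $2k$ buckets. So each list discards at most $\mu^{O(1)}\Delta^{1-\alpha}$ terms per row, and at most $\Delta$ per column. By Schur's test, its discarded terms have norm at most $\mu^{O(1)}\Delta^{1-\alpha/2}$ for every choice of signs. The same holds for the segments discarded at the start.

*The signs.* The tree has $\mu^{O(1)}$ lists, each with at most $2n\Delta$ terms. Apply Lemma 6, with $q=O(\log n)$, to all recorded polynomials and to the signed degrees $\sum_{e\ni i}\xi_e$ of the non-isolated vertices. The signed degrees become $O(\sqrt{d\log n})\le d^{1-\beta}$, as required.

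At a heavy position with $m>c$ terms, the bound on repeated monomials gives $\|f\|_2^2\le\mu^{O(1)}m\Delta^{1/4}$. Since $\deg f\le2^Lt$ and $c\ge\Delta^{3/4-\alpha}/2$,
$$|f(\xi)|\le\mu^{O(1)}m\,(\Delta^{1/4}/c)^{1/2}\le\mu^{O(1)}m\,\Delta^{-\alpha/2}.$$
By Schur's test, the heavy part of each list also has norm at most $\mu^{O(1)}\Delta^{1-\alpha/2}$. By the choice of $\beta$, the heavy and discarded parts of a list together have norm at most $\Delta/D$, and so do the segments discarded at the start. Also $2kD\le\Delta$.

*The norm.* Let $\nu_l$ be the maximum of $1/D$ and of $\|M(X)\|_2/\Delta$ over the lists $X$ at depth $l$. Then $\nu_L=1/D$. By Lemma 1, each ordered group $Y$ at depth $l$ satisfies
$$\|M(Y)\|_2^2\le2\Delta(\Delta/D+\nu_{l+1}\Delta)\le4\nu_{l+1}\Delta^2.$$
Adding the groups, the heavy part and the discarded part gives
$$\nu_l\le1/D+10\log n\sqrt{\nu_{l+1}}\le K\sqrt{\nu_{l+1}}.$$
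Hence $\nu_0\le K^2D^{-2^{-L}}\le1/(2\mu)$, and
$$\|H\|_2^t=\|H^t\|_2\le(\nu_0+1/D)\Delta\le\Delta/\mu=d^{(1-\beta)t}.$$

*The time.* For each list, group and prime, we may compare all pairs of terms in each row. This costs $\mu^{O(1)}kn\Delta^2$ in total, and the same bound covers the ordering and Lemma 6. The running time is therefore $O(n\Delta^3)=O(n^{1+\gamma/2}d^3)$. □
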